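\documentclass{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\CP}{\mathrm{CP}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title[Undetectable exchanges behind poverty indices]{Undetectable Exchanges of Households behind Poverty Indices: the Exact Threshold for Fractional Brownian Incomes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The poverty indices of a panel depend only on the ordered incomes at each date. We ask whether, once they are known at all dates, they reveal the paths of the households. The incomes are assumed to be, up to an increasing transformation and an equivalent change of measure, independent fractional Brownian motions with Gaussian starting points and Hurst index $H=(1+r)/2$. We prove that finitely many exchanges of households can alter the paths without altering the law of the panel if and only if $r<2\sqrt2-2$, that is, $H<\sqrt2-1/2$. Below this threshold, the indices lose track of almost all the $n$ households of a large panel, and they leave an error of order $n^{-1/2}$ on its chronic poverty rate. For $r\ge0.97$, the indices at all poverty lines determine every path. Between these two values, we rule out finitely many exchanges but not infinitely many.
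\end{abstract}

\maketitle

Since the work of Sen \cite{sen}, a poverty index has been required to be anonymous: its value does not change when two households trade incomes. This property is shared by the classical indices reviewed in Zheng \cite{zheng}. The study of poverty over time, on the other hand, is largely about identities. The same series of indices may come from a fixed group that stays poor or from a group that is constantly renewed. See \cite{bane} for the analysis of poverty spells, and \cite{dang} for bounds on poverty transitions from unlinked surveys.

Lo and Sall \cite{losall} proposed to measure poverty continuously, on a panel of households with continuous income paths. They represent a whole class of indices, uniformly in time, by a functional empirical process and a second process built on the ranks. This approach is developed further in \cite{lkd}, and the time-dependent empirical process is treated in \cite{kkz}. In that setting the households are the same at all dates, and two of them can be confused only when their incomes cross. One may therefore hope that the continuous measure of poverty also tells who stays poor. Two extreme cases are clear. Two Brownian paths can be exchanged at their first meeting with no change in their joint law. Two differentiable paths that meet with different slopes cannot, since the exchange leaves a corner. The mobility hypothesis of \cite{losall}, which has an exponent $r>0$, admits the rough paths lying between these cases.

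We show that, for fractional Brownian incomes, the transition takes place at neither end. Exchanges remain undetectable up to the exponent $r=2\sqrt2-2$, and from this value on any finite number of them can be undone. We also prove that the indices lose almost all identities below the threshold, and that they keep all of them when $r$ is near one.

The recovery of links between two files goes back to \cite{dfg}. Thresholds for matching and for detecting dependence are in \cite{dwxy}, \cite{knw} and \cite{jwx}, and the estimation of diffusive dynamics from unlabelled data is studied in \cite{weilu}. A reconstruction transition for a Gaussian free field observed modulo a constant is proved in \cite{gs}. We know of no earlier result on the present question for a Hurst index other than $1/2$. Several ideas are borrowed. Hiding a scale-invariant perturbation at a uniform date is the theme of Davis and Monroe \cite{dm}, who perturb the drift of a Brownian motion. Our truncated second moment follows the method of \cite{ber} for multiplicative chaos, and the balance between a Bhattacharyya coefficient and a number of alternatives is as in \cite{dwxy}. The even and odd parts of fractional Brownian motion are used in \cite{dvz}, and Step 2 of the proof of Proposition \ref{cut} is close to the local independence results of \cite{ns}.

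We now fix the notation. A \emph{panel} is an element $y=(y_1,\dots,y_n)$ of $C([0,T])^n$, with $n\ge2$. The observed panel is $\mathbf Y=(Y_1,\dots,Y_n)$, and $Y_{1,n}(t)\le\dots\le Y_{n,n}(t)$ are its ordered incomes. If $Z(t)$ is the poverty line and $Q_n(t)$ the number of poor, the General Poverty Index of \cite{losall} is
\[
J_n(t)=\frac{A(Q_n(t),n,Z(t))}{n\sum_{i\le Q_n(t)}w(i)}\sum_{j=1}^{Q_n(t)}w(\mu_1n+\mu_2Q_n(t)-\mu_3j+\mu_4)\,d\Big(\frac{Z(t)-Y_{j,n}(t)}{Z(t)}\Big).
\]
We call $(Y_{1,n},\dots,Y_{n,n})$ the \emph{record} of the panel. Every index is a function of the record. Conversely, consider the Foster--Greer--Thorbecke (FGT) indices $n^{-1}\sum_j(1-Y_j(t)/Z(t))_+^k$. Those of order $k=1$, taken at all lines and dates, give the record back. We write $\mathcal A_n$ for the $\sigma$-field generated by the record and the initial incomes $Y_1(0),\dots,Y_n(0)$.

A \emph{spell} of household $j$ is a maximal interval on which $y_j<Z$, together with the income path on it. The \emph{chronic poverty rate} of the panel is
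\[
\CP_n=n^{-1}\#\{j:\ Y_j(t)<Z(t)\text{ for all }t\in[0,T]\}.
\]

A panel $y'$ is a \emph{finite relinking} of $y$ if there are dates $0=t_0<\dots<t_m=T$ and permutations $\pi_1,\dots,\pi_m$ such that $y'_j=y_{\pi_l(j)}$ on $(t_{l-1},t_l)$ for all $j$ and $l$. It is a \emph{renaming} of $y$ if one may take $m=1$. The basic example is an \emph{exchange}: two households with equal incomes at a date $x$ trade their paths after $x$. A finite relinking changes no poverty index at any date.

\section{Fundamental Theorems}

We work under the following hypotheses.

\begin{itemize}
\item[(H1)] The $Y_j$ are independent copies of $Y(t)=\psi(t,X(t))$. Here $\psi$ is continuous, and each $\psi(t,\cdot)$ is an increasing bijection from $\R$ onto $(0,\infty)$.
\item[(H2)] The law $P_X$ of $X$ on $C([0,T])$ is equivalent to the law $P$ of $\xi+B$. Here $\xi$ is standard normal, and $B$ is an independent fractional Brownian motion with $B(0)=0$ and
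\[
\E(B(t)-B(s))^2=|t-s|^{1+r},\qquad -1<r<1.
\]
\item[(H3)] The line $Z$ is deterministic, positive and continuous.
\end{itemize}

We put $H=(1+r)/2$ and
\[
r_c=2\sqrt2-2=0.828\ldots
\]

\begin{theorem}\label{th1}
Under (H1) and (H2), for each $n\ge2$ the following are equivalent.
\begin{itemize}
\item[(i)] $r\ge r_c$.
\item[(ii)] There is a Borel set $\Omega_0$ of panels, with $\PP(\mathbf Y\in\Omega_0)=1$, in which two panels are finite relinkings of each other only if they are renamings of each other.
\item[(iii)] If a random panel $\mathbf Y'$, defined on an extension of the probability space, has the law of $\mathbf Y$ and is almost surely a finite relinking of $\mathbf Y$, then it is almost surely a renaming of $\mathbf Y$.
\end{itemize}
If $r<r_c$, then (iii) already fails for a panel $\mathbf Y'$ obtained by at most one exchange, between households $1$ and $2$.
\end{theorem}

\begin{theorem}\label{th2}
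Assume (H1)--(H3) and $r<r_c$. Let $U$ range over the $\mathcal A_n$-measurable random variables. Then
\begin{equation}\label{lost}
\lim_{n\to\infty}\ \sup_U\ \PP\big(U=Y_1(T)\big)=0,
\end{equation}
and there is $c>0$ such that, for all $n\ge2$,
\begin{equation}\label{chronic}
\frac cn\le\inf_U\E(\CP_n-U)^2\le\frac1{4n}.
\end{equation}
\end{theorem}

\begin{theorem}\label{th3}
Assume (H1)--(H3) and $0.97\le r<1$. For each $n\ge2$ there is a Borel set $\Omega_0$, with $\PP(\mathbf Y\in\Omega_0)=1$, having the following properties.
\begin{itemize}
\item[(a)] Two panels of $\Omega_0$ with the same record are renamings of each other. The whole panel $\mathbf Y$ is almost surely equal to an $\mathcal A_n$-measurable one.
\item[(b)] Two panels of $\Omega_0$ whose FGT indices of orders $1,\dots,n$ at the single line $Z$ agree at all dates have the same spells. The rate $\CP_n$ is almost surely a measurable function of these indices.
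\end{itemize}
\end{theorem}

\begin{remark}
Let $X=\xi+B$, let $\varrho$ be its correlation function, and let $G_t$ be the distribution function of $Y(t)$. For $|t-s|$ small,
\[
\frac13-\E\,G_s(Y(s))G_t(Y(t))=\frac1{12}-\frac1{2\pi}\arcsin\frac{\varrho(s,t)}2\asymp|t-s|^{1+r}.
\]
So, when positive, $r$ is the exponent in hypothesis (HP7) of \cite{losall}. Our theorems need (H2), and they are not claimed for every process satisfying (HP7). Hypothesis (H2) allows individual trends: it holds for $X=\vartheta+B$ whenever $\vartheta$ is a smooth random function, independent of $B$, and $\vartheta(0)$ has a positive density.
\end{remark}

\begin{remark}
Assertion (ii) says that the panel corrects its own linkage errors. However finitely many errors are placed, the true panel is, up to names, the only finite relinking of the faulty file that lies in $\Omega_0$. In the other direction, \eqref{lost} says that the expected proportion of households whose final income can be identified tends to zero. By \eqref{chronic}, for $r<r_c$ no statistic built from the record represents $\sqrt n\,\CP_n$ with a remainder tending to zero in mean square.
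\end{remark}

\begin{remark}
For $n=2$, the problem is to recover a path from its modulus. The proofs show that $|\xi+B|$ does not determine $\xi+B$ up to a global sign if $H<\sqrt2-1/2=0.914\ldots$, and that it does if $H\ge0.985$. The constant in Theorem \ref{th3} is not optimized. For $r_c\le r<0.97$ we do not know whether the record determines the panel, because Theorem \ref{th1} does not cover relinkings with infinitely many exchanges.
\end{remark}

\section{PROOFS}

\subsection{General considerations}

By scaling we take $T=1$. The map $X\mapsto Y$ is a homeomorphism onto the positive continuous functions. It commutes with ordering and relinking, and the line $Z$ corresponds to a continuous line $z$. We therefore work with the latent paths $X_j$, whose null sets may be computed under $P$.

Under $P\otimes P$, the paths $(f+g)/\sqrt2$ and $D=(f-g)/\sqrt2$ are independent with law $P$. An exchange at $x$ keeps the first. It replaces $D$ by the path $\theta_xD$, equal to $D$ up to $x$ and to $-D$ afterwards.

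We extend $B$ to a two-sided fractional Brownian motion and set
\[
\delta=\frac r2=H-\frac12,\qquad h=\frac{r^2}8,\qquad\kappa(\lambda)=\frac{\sin\pi\delta}{\cosh\pi\lambda}.
\]
Since $H+h=(2+r)^2/8$, we have
\begin{equation}\label{crit}
r<r_c\iff H+h<1.
\end{equation}
The letter $C$ denotes constants that depend only on $r$ and on parameters kept fixed.

\begin{lemma}\label{spec}
(a) The processes
\[
O(u)=e^{-Hu}\big(B(e^u)-B(-e^u)\big),\qquad E(u)=e^{-Hu}\big(B(e^u)+B(-e^u)\big)
\]
are independent and stationary. Their spectral densities are $F(1+\kappa)$ and $F(1-\kappa)$ respectively, for one positive function $F$.

(b) A linear combination of increments of $B$ on the left of a point, and one on its right, have a correlation of at most $|\sin\pi\delta|$.

(c) We have $-\frac1{4\pi}\int_\R\log(1-\kappa^2)\,d\lambda=h$.
\end{lemma}

\begin{proof}
With two independent Brownian motions $W_1$ and $W_2$, we may write
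\[
B(t)=C\int_0^\infty\omega^{-H-1/2}\big(\sin(t\omega)\,dW_1(\omega)+(\cos(t\omega)-1)\,dW_2(\omega)\big).
\]
In the variable $\log\omega$, the processes $O$ and $E$ are moving averages of independent white noises. Up to a common constant, their transfer functions are the Mellin transforms of $\sin\omega$ and $\cos\omega-1$ at $s=-H+i\lambda$. These are $\Gamma(s)\sin(\pi s/2)$ and $\Gamma(s)\cos(\pi s/2)$, with squared moduli $\frac12|\Gamma(s)|^2(\cosh\pi\lambda\mp\cos\pi H)$. As $\cos\pi H=-\sin\pi\delta$, we get (a).

The processes $E+O$ and $E-O$ describe the two sides of the origin. Both have spectral density $2F$, and their cross-spectral density is $-2F\kappa$. The Cauchy--Schwarz inequality gives (b).

The left side of (c) vanishes at $\delta=0$. Its derivative in $\delta$ is
\[
\frac12\int_\R\frac{\sin2\pi\delta}{\cosh2\pi\lambda+\cos2\pi\delta}\,d\lambda=\delta,
\]
because $\int_\R(\cosh v+\cos a)^{-1}dv=2a/\sin a$ for $0<|a|<\pi$. So it equals $\delta^2/2=h$.
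\end{proof}

\subsection{Hiding a cut}

\begin{proposition}\label{cut}
Let $r<r_c$. There is a measurable family $(\nu_x)_{0<x<1}$ of centered Gaussian measures on $C([0,1])$ such that $\nu_x$ has support $\{f:f(x)=0\}$, is invariant under $\theta_x$, and
\[
\int_0^1\nu_x\,dx\ll P.
\]
\end{proposition}

\begin{proof}
\emph{Step 1. Construction.} Let $W$ be a white noise on $L^2(\R)$, with law $\gamma$. Put $\phi(s)=\sgn(s)|s|^\delta$ and $k_t(s)=c_0(\phi(s)-\phi(s-t))$. Up to a nonzero constant factor, the Fourier transform of $k_t$ is
\begin{equation}\label{four}
|\omega|^{-\delta}\int_0^te^{-i\omega u}\,du.
\end{equation}
We may thus choose $c_0$ so that $B(t)=W(k_t)$. Let $K_x$ be the operator on $L^2(\R)$ with kernel
\begin{equation}\label{kernel}
K_x(s,t)=-\frac{\sin\pi\delta}{\pi|s-t|}\,1_{\{(s-x)(t-x)<0\}}.
\end{equation}
We use the unitary change of coordinates
\[
g\mapsto(g_+,g_-),\qquad g_\pm(u)=2^{-1/2}e^{u/2}\big(g(x+e^u)\pm g(x-e^u)\big).
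\]
A direct substitution gives
\begin{equation}\label{conv}
(K_xg)_\pm=\mp\,\tau*g_\pm,\qquad\tau(u)=\frac{\sin\pi\delta}{2\pi\cosh(u/2)},\qquad\widehat\tau=\kappa.
\end{equation}
In particular $\|K_x\|=|\sin\pi\delta|<1$. Let $\nu_x$ be the law of the centered Gaussian process on $[0,1]$ with covariance
\begin{equation}\label{cov}
\big\langle k_s-k_x,\,(I+K_x)(k_t-k_x)\big\rangle.
\end{equation}
Its increments have variance at most $2|t-s|^{2H}$, so it has continuous paths.

For the invariance, translate $x$ to $0$ and let time run over $\R$. The functions $e^{-Hu}(k_{e^u}-k_{-e^u})$ are even, and in the new coordinates they are the translates of one function. The same holds for the odd functions $e^{-Hu}(k_{e^u}+k_{-e^u})$. By \eqref{conv}, replacing $I$ by $I+K_0$ therefore keeps $O$ and $E$ independent, and multiplies their spectral densities by $1-\kappa$ and $1+\kappa$ respectively. By Lemma \ref{spec}(a), both densities become $F(1-\kappa^2)$. Since $\theta_0$ maps $(O,E)$ to $(-E,-O)$, it preserves the law.

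The support of a centered Gaussian measure is the common kernel of the continuous linear functionals of variance zero. Since $\|K_x\|<1$, these functionals are the same for $\nu_x$ as for $B-B(x)$. By \eqref{four}, they are the multiples of the evaluation at $x$. The same argument shows that $P$ has full support.

\smallskip
\emph{Step 2. Removing the large scales.} Let $N_x=[x-2,x+2]$. Define $\widetilde\nu_x$ by \eqref{cov}, with $K_x$ replaced by $1_{N_x}K_x1_{N_x}$. We claim that $\widetilde\nu_x$ is equivalent to $\nu_x$.

Let $\Pi$ be the projection on the closed span of the $k_t-k_x$, $0\le t\le1$. On this span both covariance operators are boundedly invertible. By the Feldman--H\'ajek theorem \cite{bog}, it is enough that their difference be Hilbert--Schmidt. This holds if $(1-1_{N_x})\Pi$ is Hilbert--Schmidt.

Take a finite sum $g=\sum\alpha_i(k_{t_i}-k_x)$ and put $f=\sum\alpha_i(1_{[0,t_i]}-1_{[0,x]})$. By \eqref{four}, $\|g\|^2=C\int|\widehat f|^2|\omega|^{-2\delta}d\omega$. Fix a smooth $\chi$, equal to $1$ on $[0,1]$ and supported in $[-1/2,3/2]$. For $s\notin N_x$ we have
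\[
g(s)=c_0\delta\int f(u)\chi_s(u)\,du,\qquad\chi_s(u)=\chi(u)|s-u|^{\delta-1},
\]
and $|\widehat{\chi_s}(\omega)|\le C|s-x|^{\delta-1}/(1+|\omega|)$. Since $|2\delta|<1$, the Plancherel formula and the Cauchy--Schwarz inequality give $|g(s)|\le C\|g\|\,|s-x|^{\delta-1}$. An orthonormal basis $(e_i)$ made of such sums thus satisfies $\sum e_i(s)^2\le C|s-x|^{2\delta-2}$ outside $N_x$. This bound is integrable there, which proves the claim.

It remains to show that $\widetilde\nu=\int_0^1\widetilde\nu_x\,dx\ll P$.

\smallskip
\emph{Step 3. The cost of $k$ scales.} For integers $0\le k\le N$, let $K_x^{k,N}$ be the compression of $K_x$ to the set $\{s:2e^{-N}<|s-x|\le2e^{-k}\}$. Put $K_x^{k,N}=0$ for $k>N$. Let $\mathcal T_\ell$ be the convolution by $\tau$, compressed to an interval of length $\ell$. Its kernel is continuous and semidefinite, so it is of trace class. By \eqref{conv}, $K_x^{k,N}$ acts as $(-\mathcal T_{N-k})\oplus\mathcal T_{N-k}$. It is thus of trace class, with trace zero and norm at most $|\sin\pi\delta|$.

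Let $\gamma_x^{k,N}$ be the law of the noise with covariance $I+K_x^{k,N}$. It is equivalent to $\gamma$. Let $\Lambda_x^{k,N}$ be its density, chosen jointly measurable in $x$ and $W$, and put
\[
R_x^{k,N}=\log\big(\Lambda_x^{0,N}/\Lambda_x^{k,N}\big).
\]
We claim that, under $\gamma_x^{0,N}$,
\begin{equation}\label{mv}
\E R_x^{k,N}\le hk,\qquad\operatorname{Var}R_x^{k,N}\le Ck.
\end{equation}
It suffices to treat $k\le N$. Write $C_1=I+K_x^{0,N}$ and $C_2=I+K_x^{k,N}$. The mean is the relative entropy
\[
\tfrac12\tr\big(C_2^{-1}(C_1-C_2)\big)-\tfrac12\log\det C_1+\tfrac12\log\det C_2.
\]
Split the space according to whether $|s-x|>2e^{-k}$ or not. Then $C_2$ is block diagonal and equals the identity on the first block. The diagonal blocks of $C_1-C_2$ are $K_x^{0,k}$ and $0$. The trace therefore vanishes, and the mean equals
\[
\sum_{p\ge1}\frac1{2p}\big(\tr\mathcal T_N^{2p}-\tr\mathcal T_{N-k}^{2p}\big).
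\]
With $u_0=u_{2p}=0$, we have
\[
\tr\mathcal T_\ell^{2p}=\int_{\R^{2p-1}}\big(\ell-\max_iu_i+\min_iu_i\big)_+\prod_{i=1}^{2p}\tau(u_i-u_{i-1})\,du.
\]
The product is nonnegative. Hence each difference of traces is at most $k\tau^{*2p}(0)=\frac k{2\pi}\int\kappa^{2p}$. Summing over $p$ and using Lemma \ref{spec}(c), we get the first bound in \eqref{mv}. The variance is
\[
\tfrac12\big\|C_1^{1/2}(C_1^{-1}-C_2^{-1})C_1^{1/2}\big\|_{HS}^2\le C\|C_1-C_2\|_{HS}^2\le4Ck\|\tau\|_2^2,
\]
which gives the second.

By \eqref{crit} we may fix $\eta>0$ with $H+h+\eta<1$. For $L\ge1$, let
\[
\mathcal G_x=\{R_x^{k,N}\le(h+\eta)k+L\text{ for all }k\ge1\}.
\]
The fourth central moment of a Gaussian quadratic form is at most $15$ times its squared variance. So, uniformly in $x$ and $N$,
\begin{equation}\label{bad}
\gamma_x^{0,N}(\mathcal G_x^c)\le C\sum_{k\ge1}\frac{k^2}{(\eta k+L)^4}\le\frac CL.
\end{equation}

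\smallskip
\emph{Step 4. Two cuts.} Let $x\ne y$ in $(0,1)$, and let $k$ be the least integer with $2e^{-k}\le|x-y|$. The density $\Lambda_x^{k,N}$ depends only on the noise within distance $2e^{-k}$ of $x$, and this region lies on one side of $y$. By \eqref{kernel}, the noise on either side of $y$ is exactly white under $\gamma_y^{0,N}$. Consequently
\[
\Lambda_x^{k,N}\Lambda_y^{0,N}\,\gamma\quad\text{is a probability measure.}
\]
Its density is proportional to $\exp(-\frac12\langle W,VW\rangle)$, where
\[
V=(I+K_x^{k,N})^{-1}+(I+K_y^{0,N})^{-1}-2I
\]
is of trace class and $\|V\|\le C$. Integrability forces $1+v_i>0$ for the eigenvalues $v_i$ of $V$. In an eigenbasis, the coordinates of the noise are then independent centered normal variables with variances $1/(1+v_i)\ge1/(1+C)$. Under this measure, $B(x)-B(y)$ therefore has a density bounded by $C|x-y|^{-H}$.

On $\mathcal G_x$ we have $\Lambda_x^{0,N}\le Ce^L|x-y|^{-h-\eta}\Lambda_x^{k,N}$. Hence, for every probability density $\varphi$ on $\R$,
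\begin{equation}\label{two}
\int1_{\mathcal G_x}\Lambda_x^{0,N}\Lambda_y^{0,N}\,\varphi(B(x)-B(y))\,d\gamma\le Ce^L|x-y|^{-H-h-\eta}.
\end{equation}

\smallskip
\emph{Step 5. Passing to the limit.} Let $\varphi_N$ be the centered normal density of variance $1/N$. Let $\nu^N$ be the law of the path $a+B$ under the probability measure
\[
\Big(\int_0^1\Lambda_x^{0,N}\,\varphi_N(a+B(x))\,dx\Big)\,da\,d\gamma.
\]
Let $\overline P$ be the image of $da\,d\gamma$ under the same map. It is equivalent to $P$. It is also outer regular, being finite on the open sets $\{|f(0)|<m\}$.

Insert $1_{\mathcal G_x}$ in the inner integral. By \eqref{bad}, this removes a mass of at most $C/L$. Square the remaining density and integrate first in $a$. By \eqref{two} with $\varphi=\varphi_N*\varphi_N$, its squared norm in $L^2(da\,d\gamma)$ is at most $Ce^L$, because $H+h+\eta<1$. So, for all $N$ and all Borel sets $\mathcal O$,
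\begin{equation}\label{ui}
\nu^N(\mathcal O)\le C/L+Ce^{L/2}\,\overline P(\mathcal O)^{1/2}.
\end{equation}
Given $x$, the path is $B-B(x)$ under $\gamma_x^{0,N}$, plus an independent normal constant of variance $1/N$. As $N\to\infty$, the operators $K_x^{0,N}$ converge strongly to $1_{N_x}K_x1_{N_x}$, and the bound $2|t-s|^{2H}$ on the variances of increments gives tightness. Thus $\nu^N\to\widetilde\nu$ weakly, and \eqref{ui} holds for $\widetilde\nu$ and open $\mathcal O$. By outer regularity, a $\overline P$-null set has $\widetilde\nu$-measure at most $C/L$. We conclude by letting $L\to\infty$.
\end{proof}

\subsection{Below the threshold}

Let $r<r_c$. Draw $x$ uniformly in $(0,1)$, then $D$ with law $\nu_x$, and independently $D^*$ with law $P$. Let $\mu$ be the law of
\[
(x,f,g)=\Big(x,\frac{D^*+D}{\sqrt2},\frac{D^*-D}{\sqrt2}\Big).
\]
By Proposition \ref{cut}, $\mu$ is invariant under the exchange $(x,f,g)\mapsto(x,f',g')$ at $x$, and the law of $(f,g)$ has a density $m$ with respect to $P_X\otimes P_X$. The measure
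\[
d\mu'=\frac{d\mu}{1+m(f,g)+m(f',g')}
\]
is also invariant, and it is equivalent to $\mu$. Its $(f,g)$-marginal has a density $q\le1$ with respect to $P_X\otimes P_X$.

\begin{proof}[Proof that (iii) of Theorem \ref{th1} fails for $r<r_c$]
With probability $1-q(X_1,X_2)$, leave the panel as it is. Otherwise draw $x$ from its conditional law under $\mu'$ given $(f,g)=(X_1,X_2)$, and exchange the two households at $x$. By invariance, the new pair has law $(1-q)P_X^{\otimes2}+qP_X^{\otimes2}=P_X^{\otimes2}$, and it is independent of the other households. The exchange occurs with positive probability. It is then not a renaming, since almost surely there is no tie at the dates $0$ and $1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th2}]
The law of $f$ under $\mu$ is absolutely continuous with respect to $P$. It is quasi-invariant under the Cameron--Martin translations of $P$, because the law of $D^*$ is. The set where its density is positive is thus invariant under these translations, up to null sets. By the Gaussian zero--one law \cite{bog}, this set has full measure. Hence $\int q(f,g)P_X(dg)>0$ for almost every $f$. By the law of large numbers given $X_1$,
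\[
\Sigma_n=\sum_{j=2}^nq(X_1,X_j)\longrightarrow\infty\quad\text{almost surely.}
\]
An $\mathcal A_n$-measurable $U$ is unchanged by an exchange of households $1$ and $j$, while $X_1(1)$ and $X_j(1)$ are interchanged. The invariance of $\mu'$ gives
\[
\E\big[q(X_1,X_j)1_{\{U=X_1(1)\}}\big]=\E\big[q(X_1,X_j)1_{\{U=X_j(1)\}}\big]\le\PP(U=X_j(1)).
\]
The events on the right are almost surely disjoint, so $\E[\Sigma_n1_{\{U=X_1(1)\}}]\le1$. Therefore $\PP(U=X_1(1))\le\PP(\Sigma_n\le L)+1/L$ for every $L>0$. This proves \eqref{lost}.

The upper bound in \eqref{chronic} is obtained with $U=\E\,\CP_n$. For the lower bound, put $c_2=\E\operatorname{Var}(2\,\CP_2\mid\mathcal A_2)$. The open set
\[
\{(f,g):\ f<z\text{ on }[0,1],\ g(0)>z(0),\ g(1)>z(1)\}
\]
meets $\{f(x)=g(x)\}$, which is the support of $(f,g)$ under $\mu$ given $x$. So it has positive $\mu$-measure. On this set, the exchange brings the number of chronically poor households from one to zero. Under $\mu$, the laws of $(f,g)$ and $(f',g')$ are both absolutely continuous with respect to $P_X^{\otimes2}$. It follows that $\CP_2$ is not almost surely equal to an $\mathcal A_2$-measurable variable, that is, $c_2>0$.

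Now split the panel into $\lfloor n/2\rfloor$ pairs. Reveal the record and the initial incomes of each pair, and the remaining path if $n$ is odd. This information contains $\mathcal A_n$. By independence, $\E(\CP_n-U)^2\ge\lfloor n/2\rfloor c_2/n^2$.
\end{proof}

\subsection{At and above the threshold}

From now on $r\ge r_c$, and in particular $H>1/2$. Almost surely there is no tie at a rational date. Almost surely, too, no three paths meet. Indeed, under $P^{\otimes3}$, the pair $(X_1-X_2,X_1-X_3)$ is a planar curve of H\"older exponent larger than $1/2$, translated by an independent vector with a density, and such a curve has zero area. We call a panel \emph{regular} if it has these two properties.

Let $S=S_-\cup S_+$ be a finite subset of $[0,1]$, with $S_-$ and $S_+$ nonempty and $\max S_-<\min S_+$. Let $p$ be the density of $f|_S$ under $P$, and let $\sigma$ change the signs of the coordinates in $S_+$. We say that $f$ \emph{passes the test} $(S_-,S_+)$ if $p(f|_S)>p(\sigma f|_S)$. Since $p$ is even and $\sigma$ is an involution,
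\begin{equation}\label{excl}
f'|_S=\pm\,\sigma f|_S\quad\Longrightarrow\quad f\text{ and }f'\text{ do not both pass.}
\end{equation}
Let $\Delta(S)$ be the determinant of the covariance matrix of the consecutive increments of $B$ on $S$, with $\Delta=1$ for a single point. Its value is the same if one uses the increments from a fixed point of $S$.

\begin{lemma}\label{test}
Let $\Sigma$ be the sum of the squared canonical correlations between the increments of $B$ within $S_-$ and those within $S_+$. Then
\[
P(f\text{ fails})\le\Big(\frac{2\Delta(S)}{\Delta(S_-)\Delta(S_+)}\Big)^{1/2}\int_\R\frac{dv}{\pi(1+v^2)\sqrt{1+v^2\Sigma}}.
\]
The integral is at most one, and it tends to zero as $\Sigma\to\infty$.
\end{lemma}

\begin{proof}
Put $p'=p\circ\sigma$ and $Q=\frac12\log(p/p')$. The probability of failure is at most $\int\min(p,p')=\int\sqrt{pp'}\,e^{-|Q|}$. Let $\rho_i$ be the canonical correlations between $f|_{S_-}$ and $f|_{S_+}$. In canonical coordinates, one reads that $\sqrt{pp'}$ has total mass $\prod(1-\rho_i^2)^{1/2}$. One also reads that, under the normalized measure, $Q=\sum\rho_i\zeta_i\zeta_i'$ with independent standard normal $\zeta_i,\zeta_i'$. The characteristic function of this sum is
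\[
\prod(1+v^2\rho_i^2)^{-1/2}\le\Big(1+v^2\sum\rho_i^2\Big)^{-1/2}.
\]
Now $\sum\rho_i^2$ is the squared Hilbert--Schmidt norm of the product of two projections. It can only decrease when we pass to the subspaces of increments, so it is at least $\Sigma$. Writing $e^{-|Q|}=\int e^{ivQ}\,dv/(\pi(1+v^2))$ gives the integral in the statement.

Finally, $\prod(1-\rho_i^2)$ is the covariance determinant of $f|_S$ divided by those of $f|_{S_-}$ and $f|_{S_+}$. Each of these is the corresponding $\Delta$, times the conditional variance of one value $\xi+B(s)$ given the increments. That variance lies in $[1,2]$.
\end{proof}

We shall use the following case of a theorem of Widom \cite{widom}. \emph{If $b$ is a positive $C^2$ function on the circle and $\alpha>-1/2$, then the Toeplitz determinants of the symbol $|1-e^{i\lambda}|^{2\alpha}b(\lambda)$ satisfy $D_M\sim E_0G^MM^{\alpha^2}$ for some positive constants $E_0$ and $G$.}

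The unit increments of $B$ have spectral density
\[
C|1-e^{i\lambda}|^2\sum_{k\in\mathbb Z}|\lambda+2\pi k|^{-2-r}=|1-e^{i\lambda}|^{-2\delta}b(\lambda).
\]
Here $b$ is positive, and it is $C^2$ because $r>0$. The covariance determinant of $M$ consecutive unit increments therefore satisfies
\begin{equation}\label{wid}
D_M\sim E_0G^MM^{2h}.
\end{equation}

\begin{proof}[End of the proof of Theorem \ref{th1}]
Clearly (ii) implies (iii), and we have shown that (iii) implies (i). Assume (i).

Fix rationals $0\le a<b\le1$. Let $S$ be the regular grid of $M$ points from $a$ to $b$, and let $S_-$ consist of its first $j$ points, where $M/4\le j\le3M/4$. By scaling and \eqref{wid}, uniformly in $j$,
\[
\frac{\Delta(S)}{\Delta(S_-)\Delta(S_+)}=\Big(\frac{b-a}{M-1}\Big)^{2H}\frac{D_{M-1}}{D_{j-1}D_{M-j-1}}\le CM^{-2H-2h}.
\]
Let $\widetilde\rho_i$ be the canonical correlations that define $\Sigma$. The spectral density above is bounded away from zero, and so is the conditional variance of one unit increment given the others. Removing the increment that joins $S_-$ to $S_+$, we get
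\[
\prod(1-\widetilde\rho_i^{\,2})\le C\frac{D_{M-1}}{D_{j-1}D_{M-j-1}}\le CM^{-2h}.
\]
By Lemma \ref{spec}(b), $\widetilde\rho_i\le\sin\pi\delta<1$. Hence $\Sigma\to\infty$ as $M\to\infty$, uniformly in $j$. By Lemma \ref{test}, the probability that $f$ fails for at least one $j$ is $o(M^{1-H-h})$. By \eqref{crit} this tends to zero, including when $r=r_c$.

For each $(a,b)$, fix a sequence of values of $M$ along which these probabilities are summable. Let $\Omega_1$ be the set of paths which, for every $(a,b)$, pass all the tests from some term of that sequence on. Then $P(\Omega_1)=1$.

Two paths $f,f'\in\Omega_1$ cannot satisfy $f'=\theta_xf$ in a neighbourhood of a point $x\in(0,1)$. Otherwise, choose $[a,b]$ in this neighbourhood with $x$ in its middle third, and cut the grids at $x$. For large $M$ in the sequence, this contradicts \eqref{excl}.

Let $\Omega_0$ be the set of regular panels with $(y_i-y_j)/\sqrt2\in\Omega_1$ for all $i\ne j$. It has probability one. Let $y'\in\Omega_0$ be a finite relinking of $y\in\Omega_0$, and suppose that $i=\pi_l(j)$ differs from $i'=\pi_{l+1}(j)$. By continuity, $y_i(t_l)=y_{i'}(t_l)$. Put $j'=\pi_l^{-1}(i')$. Since no third path passes through this point, $\pi_{l+1}(j')=i$. Thus $y'_j-y'_{j'}=\theta_{t_l}(y_i-y_{i'})$ near $t_l$, which is impossible. All the $\pi_l$ are therefore equal, and (ii) holds.
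\end{proof}

\subsection{Complete reconstruction}

For a general relinking, the signs on a fine grid may follow any pattern. Bisection provides a sample on which they change only once.

\begin{proposition}\label{sign}
Let $0.97\le r<1$. There is a Borel set $\Omega_2$, with $P(\Omega_2)=1$, such that if $f,f'\in\Omega_2$ and $|f|=|f'|$ on an interval, then $f'=f$ throughout this interval or $f'=-f$ throughout it.
\end{proposition}

\begin{proof}
\emph{Step 1. Bisection tests.} Fix rationals $0\le a<b\le1$. To each finite word in the letters $-$ and $+$ we attach a test. Start from $S_-=\{a\}$ and $S_+=\{b\}$. For each letter in turn, add the midpoint of $\max S_-$ and $\min S_+$ to the group named by that letter. We shall prove that
\begin{equation}\label{sum}
\sum_{\text{words}}\Big(\frac{\Delta(S)}{\Delta(S_-)\Delta(S_+)}\Big)^{1/2}<\infty.
\end{equation}

Assume this for now. Let $\Omega_2$ be the set of paths that vanish at no rational date and that, for each $(a,b)$, fail only finitely many of these tests. By Lemma \ref{test} and the Borel--Cantelli lemma, $P(\Omega_2)=1$.

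Let $f,f'$ be as in the statement. Suppose that $f'/f\in\{-1,1\}$ takes different values at two rationals $a<b$ of the interval. Put each successive midpoint in $S_-$ if the ratio there equals the ratio at $a$, and in $S_+$ otherwise. This gives infinitely many tests with $f'|_S=\pm\sigma f|_S$, which contradicts \eqref{excl}. So the ratio is constant on the rationals of the interval, and we conclude by continuity.

\smallskip
\emph{Step 2. The weight of one letter.} Adding a point $t$ to a set multiplies its $\Delta$ by the conditional variance of $B(t)-B(s)$ given the increments within the set, where $s$ is any point of the set. Let $2\ell$ be the length of the interval being bisected. Predicting $B$ at the midpoint by its average at the two ends, we see that $\Delta(S)$ is multiplied by at most $(1-2^{r-1})\ell^{2H}$.

Suppose that the letter is $-$, and that all the other points of $S_-$ are at distance at least $q\ell$ from $\max S_-$. Rescale so that $\max S_-=0$ and the midpoint is $1$. We use the representation of \cite{mvn}, with a Brownian motion $W_0$:
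\[
B(t)=c_H\int\big((t-u)_+^\delta-(-u)_+^\delta\big)\,dW_0(u),\qquad c_H^2=\frac{2H\,\Gamma(3/2-H)}{\Gamma(H+1/2)\Gamma(2-2H)}.
\]
The increments within $S_-$ are determined by $dW_0$ on $(-\infty,-q]$ together with $\int_{-q}^0(-u)^\delta dW_0(u)$. Conditioning on all of this, we find that $\Delta(S_-)$ is multiplied by at least
\[
c_H^2\Big(\frac1{1+r}+m_q(r)\Big)\ell^{2H},\qquad m_q(r)=\min_{\alpha\in\R}\int_0^q\big((1+s)^{r/2}-\alpha s^{r/2}\big)^2ds.
\]
The letter $+$ is handled by time reversal. A letter therefore multiplies the term in \eqref{sum} by at most $\beta_q$, where
\begin{equation}\label{beta}
\beta_q^2=\frac{A_r}{1+(1+r)m_q(r)},\qquad A_r=\frac{(1+r)(1-2^{r-1})}{c_H^2}.
\end{equation}
Note that $\beta_q$ is nonincreasing in $q$.

If the same letter last occurred $i$ steps earlier, we may take $q=2^i$. At the first occurrence of a letter, any $q$ is allowed. So a repeated letter has weight at most $\beta_2$, and a change of letter after a run of length $j$ has weight at most $\beta_{2^{j+1}}$. Decomposing the words into runs, we see that \eqref{sum} holds as soon as $\beta_2<1$ and $\sum_{j\ge1}\beta_2^{j-1}\beta_{2^{j+1}}<1$. It is thus enough to check that $\beta_2<1$ and
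\begin{equation}\label{goal}
\beta_4+\beta_2\beta_8+\frac{\beta_2^2\,\beta_{16}}{1-\beta_2}<1.
\end{equation}

\smallskip
\emph{Step 3. Verification for $r\ge0.97$.} Put $\varepsilon=1-r$. By the duplication formula,
\[
A_r=\frac{2^\varepsilon-1}{\varepsilon\sqrt\pi}\,\Gamma\Big(\frac{3-\varepsilon}2\Big)\Gamma\Big(1+\frac\varepsilon2\Big).
\]
This is a log-convex function of $\varepsilon$. Its values at $\varepsilon=0$ and $\varepsilon=0.03$ are $0.3465\ldots$ and $0.3470\ldots$, so $A_r\le0.3472$.

Next we compare $m_q(r)$ with $m_q(1)$, for $q\ge2$. The optimal $\alpha$ is positive, and the Cauchy--Schwarz inequality gives $\alpha\le(1+1/q)^{(1+r)/2}$. Write $\alpha=\alpha_1^r$. Then
\[
\alpha_1^2q\le(q+1)(1+1/q)^{1/r}\le(q+1)(1+1.1/q)\le q+3.
\]
We apply the inequality $|u^r-v^r|\ge r\max(u,v)^{r-1}|u-v|$ to $u=\sqrt{1+s}$ and $v=\alpha_1\sqrt s$. It gives $m_q(r)\ge r^2(q+3)^{r-1}m_q(1)$, and hence
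\begin{equation}\label{comp}
(1+r)m_q(r)\ge1.97\cdot0.97^2\,(q+3)^{-0.03}\,m_q(1).
\end{equation}
Finally, $m_q(1)=q+q^2/2-2I_q^2/q^2$, where
\[
I_q=\int_0^q\sqrt{s(1+s)}\,ds=\frac{2q+1}4\sqrt{q^2+q}-\frac18\log\big(2q+1+2\sqrt{q^2+q}\big).
\]
With \eqref{beta} and \eqref{comp}, we obtain the following bounds.
\[
\begin{array}{c|cccc}
q&2&4&8&16\\ \hline
m_q(1)\ge&0.148&0.235&0.346&0.478\\
1+(1+r)m_q(r)\ge&1.261&1.410&1.596&1.811\\
\beta_q\le&0.525&0.497&0.467&0.438
\end{array}
\]
The left side of \eqref{goal} is at most $0.497+0.246+0.255<1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th3}]
Let $\Omega_0$ be a $\sigma$-compact set of probability one, made of regular panels with $(y_i-y_j)/\sqrt2\in\Omega_2$ for all $i\ne j$. Take $y,y'\in\Omega_0$ as in (a) or (b), and put $z=+\infty$ in case (a). In case (b), the FGT indices give the first $n$ power sums of the $n$ poverty gaps, and hence the gaps themselves up to order. In both cases, then, $y$ and $y'$ have at each date the same values below $z$, counted with multiplicity.

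Let $y_i(t_0)<z(t_0)$. The two panels have the same number of paths through the point $(t_0,y_i(t_0))$, namely one or two. Near $t_0$, their other paths stay away from this point. If the number is one, the two paths coincide near $t_0$. If it is two, the two pairs have the same sum and the same absolute difference near $t_0$. By Proposition \ref{sign}, they coincide there in one of the two possible orders.

So $y_i=y'_j$ near $t_0$ for some $j$. This $j$ is unique, since there are no ties at rational dates. It is therefore locally constant in $t_0$, and hence constant on each interval where $y_i<z$. The roles of $y$ and $y'$ are symmetric. This shows that the panels have the same paths in case (a), and the same spells in case (b).

The record, the initial incomes and the FGT indices are continuous functions of the panel, and $\Omega_0$ is $\sigma$-compact. In case (a), the map that gives the record and the initial incomes is injective on $\Omega_0$, so its inverse is Borel. In case (b), the sets $\Omega_0\cap\{\CP_n\ge k/n\}$ are relatively open in $\Omega_0$, so their images are $\sigma$-compact and hence Borel. This gives the two assertions of measurability.
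\end{proof}

\end{document}
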